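# The Unit-Cost min-Knapsack Problem with Compactness Constraints in Almost-Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

In the min-Knapsack problem with compactness constraints (mKPC), one selects a cheapest subset of $n$ ordered items whose weight reaches a threshold and whose consecutive elements are at most $\Delta$ positions apart. Santini and Malaguti proved that the unit-cost case (1c-mKPC) is solvable in $O(n^3)$ time, and a standard refinement of their dynamic programme gives $O(n^2)$. We prove that, for arbitrary non-negative weights and every $\Delta$, the 1c-mKPC can be solved exactly and deterministically with $n\,2^{O(\sqrt{\log n\log\log n})}$ arithmetic operations. This is optimal up to a factor $n^{o(1)}$. When $\Delta$ is polylogarithmic, the bound improves to $n(\log n)^{O(1)}$. The algorithm combines matrix searching with a Lagrangian decomposition, which it computes for all values of the multiplier at once.

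**Keywords:** knapsack problems; dynamic programming; Lagrangian relaxation; Monge matrices.

## 1 Introduction

In this paper, we determine the complexity of the unit-cost min-Knapsack problem with compactness constraints (1c-mKPC) up to a subpolynomial factor. An instance consists of weights $w_1,\dots,w_n\ge0$, a threshold $q\ge0$ and an integer $\Delta\in\{1,\dots,n\}$. A set of items is *compact* if the indices of its consecutive elements differ by at most $\Delta$. We look for a smallest compact set of weight at least $q$. Santini and Malaguti (2024), who introduced the problem, formulate it as follows:

$$\min \sum_{j=1}^n x_j \tag{1}$$

$$\text{subject to }\sum_{j=1}^n w_jx_j\ge q \tag{2}$$

$$x_i+x_j-1\le\sum_{k=i+1}^{j-1}x_k\qquad\forall i,j\in\{1,\dots,n\},\ j>i+\Delta \tag{3}$$

$$x_j\in\{0,1\}\qquad\forall j\in\{1,\dots,n\}. \tag{4}$$

### 1.1 Applications in Statistics

The problem models the construction of credible sets in change-point detection and genetic fine mapping (see Santini and Malaguti 2024). The items are time points or loci, the weights are posterior probabilities, and $q$ is the credibility level. Costs are unitary when no position is preferred in advance, and $\Delta$ is usually a small constant.

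### 1.2 Related problems

The 1c-mKPC asks for a heavy connected subgraph of a particular interval graph. Woeginger (1992) showed that finding a heaviest connected subgraph of given size is polynomial on interval graphs. For the mKPC with general costs, Cürebal, Voß and Jovanovic (2024) give a matheuristic, and Villuendas, Besançon and Malick (2025) give semidefinite relaxations. Axiotis and Tzamos (2019) study the opposite constraint, in which selected items are at least $\Delta$ apart.

If the first and last selected items are prescribed, finding a heaviest compact set of $k$ items is a fixed-link path problem in a Monge graph. The optimal value is then concave in $k$, and Lagrangian relaxation is exact (Bein, Larmore and Park 1992; Aggarwal, Schieber and Tokuyama 1994). Chi and Lian (2026) solve such path problems in $O(n\log n)$ time. In the 1c-mKPC the endpoints are free, and concavity fails. For $\Delta=1$ and weights $(1,0,1)$, the best sets of one, two and three items weigh $1$, $1$ and $2$.

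We borrow several ideas. Lemmas 1–3 adapt the uncrossing and interlacing arguments of the fixed-link literature, partly in the form used in discrete convex analysis (Murota 2003). Lemmas 4 and 5 adapt the multi-level Voronoi distance oracle for grids of Charalampopoulos et al. (2021); see Mozes and Prigan (2026) for general planar graphs. Our contribution lies in Sections 2.4 and 3, which reduce the 1c-mKPC to grid problems of near-linear total size.

### 1.3 Problem complexity

The decision version of the 1c-mKPC asks whether there is a feasible solution with at most $t$ items. Santini and Malaguti (2024, Theorem 1) solve it with a table of $O(n^2)$ entries, each of which is a maximum over $\Delta$ earlier entries. Their running time is therefore $O(n^2\Delta)\subseteq O(n^3)$. Sliding-window maxima reduce it to $O(nt)\subseteq O(n^2)$. We know of no earlier subquadratic worst-case bound. As in their analysis, we count arithmetic operations and comparisons at unit cost.

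**Theorem 1.** *For non-negative weights and any $\Delta\in\{1,\dots,n\}$, the decision and optimisation versions of the 1c-mKPC can be solved deterministically in time*

$$n\cdot\min\left\{\Delta,\ 2^{O(\sqrt{\log n\log\log n})}\right\}\cdot(\log n)^{O(1)}.$$

*The algorithm returns an optimal set whenever the instance is feasible. Each further value of $q$ or $t$, with the same weights and the same $\Delta$, takes time $n(\log n)^{O(1)}$.*

Already for $t=1$, an algorithm may have to read every weight. The exponent of $n$ is therefore optimal. We develop our tools in Section 2 and prove the theorem in Section 3.

## 2 Solution approach

We cut the sequence into blocks of $\Delta$ items. Fixing the first and last block of a solution restores concavity, and matrix searching shows that roughly $n/\Delta$ such choices suffice. The main task is to preprocess the instance so that each choice can be evaluated in time roughly $\Delta$.

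Notation $\tilde O$ hides powers of $\log n$, and $\gamma$ stands for any factor $2^{O(\sqrt{\log n\log\log n})}$. We write $d^+=\max\{d,0\}$ and $w_{\max}=\max_j w_j$.

### 2.1 Blocks, covers and Monge matrices

We append items of weight zero until $n=R\Delta$ with $R=2^L$. This at most quadruples $n$, and appended items can be deleted from any solution. Item $(r-1)\Delta+y$, with $1\le y\le\Delta$, lies in *block* $r$ at *offset* $y$. We denote its weight by $w(r,y)$.

An *interval* $I=[a,b]$ consists of $|I|=b-a+1$ consecutive blocks. It is *dyadic* if it arises from $[1,R]$ by repeated halving. The *pieces* of an interval are its $O(\log n)$ maximal dyadic subintervals.

A multiset $S$ of items of $I$ is a *$(y,z)$-multicover* of $I$ if it meets:

- the first $y$ items of $I$;
- the last $\Delta-z+1$ items of $I$;
- every range of $\Delta$ consecutive items of $I$.

Equivalently, the sorted list of $S$ starts in block $a$ at offset at most $y$, advances by steps of at most $\Delta$, and ends in block $b$ at offset at least $z$. We call $y,z\in\{1,\dots,\Delta\}$ the *thresholds* and $|S|-|I|\ge0$ the *excess*. A block is *doubled* if it holds at least two elements of $S$.

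Let $F_I(y,z;e)$ be the largest weight of a $(y,z)$-multicover with excess $e$. It equals $-\infty$ if $e=0$ and $z>y$, and is finite otherwise.

A *cover* is a $(\Delta,1)$-multicover without repeated items. Let $H(r,s,k)$ be the largest weight of a cover of $[r,s]$ with $k$ items, or $-\infty$ if there is none. A compact set with fewer than $n$ items can always be extended by one item. Hence, for $1\le k\le n$, the largest weight of a compact set of at most $k$ items is

$$\mathrm{OPT}(k)=\max_{r,s}H(r,s,k). \tag{5}$$

Multicovers can be split in two ways. If $I'$ immediately follows $I$, then

$$F_{I\cup I'}(y,z;e)=\max_{u,\ e'+e''=e}\{F_I(y,u;e')+F_{I'}(u,z;e'')\}, \tag{6}$$

where the splitting threshold $u$ can be taken as the last offset used in $I$. Moreover, for $x\in[a,b]$, taking unions gives

$$F_{[a,x]}(y,1;e')+F_{[x,b]}(\Delta,z;e'')\le F_{[a,b]}(y,z;e'+e''+1). \tag{7}$$

Conversely, every multicover in which $x$ is doubled is such a union. We assign the first element of block $x$ to the left part, so that $e'$ is the excess before $x$. We allow repeated items precisely so that the two parts in (7) are independent.

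A matrix $A$ with entries in $\mathbb R\cup\{-\infty\}$ is *Monge* if

$$A(i,j')+A(i',j)\le A(i,j)+A(i',j')\qquad\forall i<i',\ j<j'.$$

Adding a constant to a row or column preserves this property. We use three further facts.

**(M1)** The product $(A\otimes A')(i,j)=\max_x\{A(i,x)+A'(x,j)\}$ of Monge matrices is Monge. Indeed, let $x$ and $x'$ attain entries $(i,j')$ and $(i',j)$. Apply the inequality for $A'$ if $x\le x'$, and that for $A$ otherwise.

**(M2)** If every row of an $m\times m'$ Monge matrix has a finite entry, all row maxima can be found with $\tilde O(m+m')$ operations and entry evaluations. One scans the middle row and recurses on the two sides of its maximiser (see Aggarwal et al. 1987). The same holds for columns.

**(M3)** A finite $m\times m$ Monge matrix can be preprocessed with $\tilde O(m)$ operations and evaluations, so that the maximum of any contiguous submatrix takes $\tilde O(1)$ more (Kaplan et al. 2017).

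### 2.2 Exchange arguments

**Lemma 1.**

*(a) Let $S,S'$ be two covers of $I$, or two $(y,z)$-multicovers of $I$, and let $|S|\le k\le|S'|$. Their elements can be redistributed, in linear time, into two objects of the same kind, one of which has size $k$. In particular, $H(r,s,\cdot)$ and $F_I(y,z;\cdot)$ are concave.*

*(b) For any thresholds and any $e'\ge e+3$,*

$$F_I(y,z;e)+F_I(y',z';e')\le F_I(y,z;e+1)+F_I(y',z';e'-1).$$

*Proof.* Let $X(j)$ and $X'(j)$ count the elements of $S$ and $S'$ with index at most $j$. Let $\chi:\mathbb Z\to\mathbb Z$ have increments in $\{0,1\}$ and $\chi(0)=0$. Define

$$\hat X=X+\chi(X'-X),\qquad \hat X'=X'-\chi(X'-X).$$

Over any range of items, the increments of $\hat X$ and $\hat X'$ lie between those of $X$ and $X'$. They therefore count multisets $\hat S,\hat S'$, which together have the same elements as $S,S'$. Both meet every range met by both $S$ and $S'$, and both are sets if $S$ and $S'$ are. Choosing $\chi(d)=\min\{d^+,k-|S|\}$ proves (a).

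For (b), let $S,S'$ attain the left-hand side. Put $\chi(d)=1$ for $d\ge2$ and $\chi(d)=0$ otherwise. Then $|\hat S|=|S|+1$, and only the thresholds remain to be checked.

Every prefix and every suffix of $I$ holds at least as many elements of $\hat S$ as of $S$. A prefix holds fewer elements of $\hat S'$ than of $S'$ only if $X'(j)\ge2$, and then it loses just one. The suffix after $j$ loses an element of $S'$ only if $X'(j)\le X(j)+1$. It then retains at least $|S'|-1-(|S|+1)\ge1$ elements. $\square$

**Lemma 2.** *With the other arguments fixed, the following matrices are Monge: $H(r,s,k)$ in $(r,s)$; $F_I(y,z;e)$ in $(y,z)$; $F_{[x,b]}(\Delta,z;e)$ in $(x,z)$; and $F_{[a,x]}(y,1;e)$ in $(y,x)$.*

*Proof.* Take two sorted lists of equal length with steps at most $\Delta$. Their componentwise minimum and maximum are again such lists, with the same total weight. They are strictly increasing if the original lists are. Applying this to the lists that attain the left-hand side of the Monge inequality proves the first two claims.

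For the third, let $x<x'$ and $z<z'$, and let $S$ and $S'$ attain entries $(x,z')$ and $(x',z)$. Prepend to $S'$ the last item of each block $x,\dots,x'-1$. The lists now have equal length. Because $S$ meets every block, the componentwise maximum begins with the prepended items. Deleting them leaves a multicover for $(x',z')$, while the minimum is one for $(x,z)$. The fourth claim follows by reversing the item order. $\square$

For a dyadic interval $J$, define the *slopes*

$$\sigma_J(e)=F_J(\Delta,1;e)-F_J(\Delta,1;e-1)\qquad(e\ge1).$$

They are non-increasing by Lemma 1. Let $\mu_J$ be the largest weight in $J$. If a block holds three elements of a multicover, the middle one can be deleted. Consequently,

$$F_J(y,z;e)=F_J(y,z;|J|)+(e-|J|)\mu_J\qquad\forall e\ge|J|. \tag{8}$$

A multiplier $\lambda\in\mathbb R$ is *generic* if it is neither a weight nor a slope. By (8), this excludes finitely many values. For generic $\lambda$, a block or interval is *cold* if all its weights are below $\lambda$, and *hot* otherwise.

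A multicover of a cold interval is *$\lambda$-optimal* if it maximises $w(S)-\lambda|S|$ for its thresholds. It then has at most two elements per block. For cold dyadic $J$, let $\nu_J(\lambda)\le|J|$ be the number of slopes of $J$ above $\lambda$. This is the excess of every $\lambda$-optimal $(\Delta,1)$-multicover of $J$.

The next lemma shows that slopes predict the distribution of the excess, whatever the thresholds.

**Lemma 3.**

*(a) Let dyadic intervals $J_1,\dots,J_m$ partition $I$. Call a vector $(n_1,\dots,n_m)$ of non-negative integers greedy if $\sigma_{J_j}(n_j)\ge\sigma_{J_i}(n_i+1)$ for all $i,j$ with $n_j\ge1$. Suppose that it is greedy and that $|e-\sum_i n_i|\le d$. Then every finite value $F_I(y,z;e)$ is attained by a multicover whose excess in each $J_i$ is within $d+2(m-1)$ of $n_i$.*

*(b) Let $\lambda$ be generic and $I$ cold. In each dyadic $J\subseteq I$, every $\lambda$-optimal multicover of $I$ has excess within $2$ of $\nu_J(\lambda)$.*

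*Proof.* Fix the thresholds of a dyadic interval $J$, write $F(e)$ for $F_J(y,z;e)$, and let $\kappa\ge0$ be an integer. Lemma 1(b) gives

$$\begin{aligned}F(e-1)&\ge F(e)-\sigma_J(\kappa+1)&&\text{if }e\ge\kappa+3,\\ F(e+1)&\ge F(e)+\sigma_J(\kappa)&&\text{if }e\le\kappa-3.\end{aligned} \tag{9}$$

By (6), the part of a multicover inside $J$ can be replaced by any other with the same thresholds. Taking $\kappa=\nu_J(\lambda)$ in (9) thus proves (b).

For (a), choose an optimal multicover whose excesses $e_i$ minimise $\sum_i|e_i-n_i|$. Suppose that $e_i\ge n_i+3$ and $e_j\le n_j-3$. By (9), moving one unit of excess from $J_i$ to $J_j$ loses no weight, which contradicts our choice. So the deviations $e_i-n_i$ are either all at most $2$ or all at least $-2$. Their sum lies in $[-d,d]$, and the bound follows. $\square$

### 2.3 Longest paths in grids

**Lemma 4.** *Let $f_1,\dots,f_m$ be real functions on disjoint ordered sets $V_1,V_2,\dots$, called levels, of total size $n^{O(1)}$, with $m\le n^{O(1)}$. Assume that:*

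1. *on each level, $f_j-f_i$ is non-decreasing whenever $i<j$;*
2. *there are values $c(v',v)\in\mathbb R\cup\{-\infty\}$ such that $f_i(v)=\max_{v'\in V_\ell}\{f_i(v')+c(v',v)\}$ for all $i$, $\ell$ and $v\in V_{\ell+1}$.*

*After $\tilde O(m)$ operations and function evaluations, any value $\max_i f_i(v)$ can be found with $O(\log n)$ evaluations and $\tilde O(1)$ other operations.*

*Proof.* For $i<j<k$, say that $j$ is *beaten* by $i,k$ on a level if $f_j\le\max\{f_i,f_k\}$ throughout that level. By assumption 1, $f_j>f_i$ holds on a suffix of the level and $f_j>f_k$ on a prefix. One binary search therefore tests the condition. By assumption 2, a beaten index stays beaten on all later levels. Hence $O(\log^2n)$ evaluations find the first level on which it is beaten.

We sweep the levels while maintaining a list, initially $1,\dots,m$. A priority queue stores, for each interior index, the first level on which its current neighbours beat it. While some key is at most the current level, we delete that index and update its neighbours. We then jump to the next key. There are $O(m)$ updates, and no deletion changes the maximum on the current or any later level.

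Let $i_1<i_2<\cdots$ be the list remaining on level $\ell$. Let $Y_j$ be the suffix of $V_\ell$ on which $f_{i_{j+1}}>f_{i_j}$. An interior index $i_{j+1}$ is not beaten, so $Y_j\setminus Y_{j+1}\ne\emptyset$ and hence $Y_{j+1}\subset Y_j$. At each $v\in V_\ell$, the values along the list thus increase strictly and then never increase again. Binary search finds their maximum. A range-maximum tree over the deletion levels gives access to the list of any level. $\square$

Let $\Gamma$ be the directed grid with vertices $(r,y)$, in rows $0\le r\le R$ and columns $1\le y\le\Delta$. It has arcs $(r,y)\to(r,y-1)$ of weight $0$ and arcs $(r-1,y)\to(r,y)$ of weight $w(r,y)$. Write $\Gamma(u,v)$ for the largest weight of a path from $u$ to $v$, or $-\infty$ if there is none. A multicover with no excess has non-increasing offsets, so

$$F_{[a,b]}(y,z;0)=\Gamma((a-1,y),(b,z)). \tag{10}$$

Order the vertices componentwise, and call a totally ordered subset a *chain*. If $u\le u'$ and $v\le v'$, any path from $u$ to $v'$ meets any path from $u'$ to $v$. Indeed, the first crosses vertically a rectangle that the second crosses horizontally. Exchanging their tails shows that $\Gamma(\cdot,\cdot)$ is Monge between any two chains.

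We also use the multiple-source structure of Klein (2005). It preprocesses a planar digraph with $m$ vertices and non-negative lengths in $O(m\log m)$ time. It then returns the distance from any vertex of a given face to any vertex in $O(\log m)$ time. We apply it to rectangles of $\Gamma$, possibly reversed, with length $w_{\max}-w(r,y)$ on vertical arcs.

**Lemma 5.** *Let $G_1,G_2$ be rectangles of $\Gamma$. In the direction of the arcs, let $X_1$ be the last row or column of $G_1$, and let $X_2$ be the first row or column of $G_2$. Let $N$ be a finite Monge matrix on $X_1\times X_2$ whose entries take $\tilde O(1)$ time. After $(|G_1|+|G_2|)\gamma$ preprocessing time, each value*

$$\delta(u,v)=\max_{x_1\in X_1,\,x_2\in X_2}\{\Gamma(u,x_1)+N(x_1,x_2)+\Gamma(x_2,v)\}\qquad(u\in G_1,\ v\in G_2)$$

*can be computed in time $\gamma$.*

*Proof.* We first treat one rectangle $G$ with last row or column $X$. Suppose that functions $(f_x)_{x\in X}$ satisfy the assumptions of Lemma 4 and take time $\tau\ge1$ to evaluate. We show how to evaluate the finite functions

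$$g_u=\max_{x\in X}\{\Gamma(u,x)+f_x\}\qquad(u\in G).$$

Attach to each $x\in X$, by an arc of weight zero, a *terminal* whose function $g$ is $f_x$. The terminals form an extra row or column without internal arcs. Number the rows and columns from zero in the direction of the arcs, and set

$$h=\left\lceil\sqrt{\log n/\log\log n}\right\rceil,\qquad B=\left\lceil(2n)^{1/h}\right\rceil.$$

Let $Q_0$ contain all vertices. For $j\ge1$, let $Q_j$ contain the terminals and the vertices whose row or column number is a positive multiple of $B^j$. Then $Q_j$ has at most $2|G|/B^j$ non-terminals, and $Q_h$ has none.

The rows and columns in $Q_{j+1}$ cut $G$ into tiles. For $u\in Q_j\setminus Q_{j+1}$, let $Z(u)$ be the set of vertices at which a path from $u$ can first meet $Q_{j+1}$. It lies on the far sides of the tile of $u$, and is a chain of $O(B^{j+1})$ vertices. We have

$$g_u=\max_{u'\in Z(u)}\{\Gamma(u,u')+g_{u'}\}. \tag{11}$$

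Klein's structure on the reversed tiles supplies the values $\Gamma(u,u')$, after $\tilde O(|G|)$ time for each $j$.

The functions in (11) satisfy assumption 1 of Lemma 4 by (M1), since $Z(u)$ and the terminals are chains. They satisfy assumption 2 because it is preserved by maxima and by adding constants. We build the structure of Lemma 4 for every such $u$, in the order $j=h-1,\dots,0$.

An evaluation at stage $j$ makes $O(\log n)$ evaluations at later stages. Every $g_u$ therefore takes time $(\log n)^{O(h)}\tau=\gamma\tau$. The sets $Z(u)$ have total size $O(hB|G|)$, so the construction takes time $|G|\gamma\tau$.

We apply this construction twice. First, we use $G_2$ with its arcs and all orders reversed, and the functions $N(\cdot,x_2)$ on the single level $X_1$. This gives access, in time $\gamma$, to

$$f_{x_1}(v)=\max_{x_2}\{N(x_1,x_2)+\Gamma(x_2,v)\}.$$

Take as levels the rows or columns of $G_2$ parallel to $X_2$, starting from $X_2$. The functions $f_{x_1}$ are finite and satisfy assumption 1 by (M1). They satisfy assumption 2 with $c=\Gamma$, because paths visit the levels in turn. Applying the construction to $G_1$ and these functions yields $\delta$. $\square$

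### 2.4 Dynamic Programming over dyadic intervals

Tabulating $F_J$ would take $|J|\Delta^2$ entries. However, a large excess forces a doubled block inside a short subinterval, and (7) then factors the table through that subinterval.

**Lemma 6.** *After $\tilde O(n)$ preprocessing time, the following are possible for every $e=O(n)$.*

*(a) For dyadic $J$, any entry $F_J(y,z;e)$ can be computed in time $\tilde O(1)$.*

*(b) For any interval $I$, the product $\otimes$ of $F_I(\cdot,\cdot;e)$ with a vector, on either side, can be computed in time $\tilde O(\Delta)$. In particular, so can any row or column.*

*Proof.* We first show that (b) holds for $I$ whenever (a) holds for $m=O(\log n)$ dyadic intervals that partition it. Select the $e$ largest of their slopes, by nested binary searches in the $m$ sorted sequences. This gives a greedy vector with sum $e$. By Lemma 3(a), only $O(m)$ excesses per interval need to be considered.

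We apply (6) one interval at a time, keeping one vector for each of the $O(m^2)$ cumulative excesses. Each transition multiplies a vector by a Monge matrix. Once rows and columns without finite entries are discarded, (M2) does this in time $\tilde O(\Delta)$.

We now establish (a) for $J=[a,b]$, in order of increasing length. By (8), we need only $e\le|J|$. For $e=0$, we use (10) and Klein's structure, at cost $\tilde O(|J|\Delta)$. For $|J|=e=1$, an entry is a prefix maximum plus a suffix maximum of the block.

In the remaining cases, start with $(K,\kappa,\rho)=(J,e,0)$. While $|K|>1$ and $\kappa\ge4L+2$:

1. Compute a greedy vector $(n_1,n_2)$ with sum $\kappa$ for the halves of $K$.
2. Replace $K$ by a half with the larger $n_i$, and set $\kappa=n_i$.
3. If the right half was chosen, add $n_1$ to $\rho$.

After $d$ iterations, every entry $F_J(y,z;e)$ is attained by a multicover whose excess is within $2d$ of $\kappa$ in $K$, and within $d(d+1)$ of $\rho$ before $K$. This follows by induction, applying Lemma 3(a) inside the current $K$.

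At termination $\kappa>2d$. Indeed, either $d=0$ and $\kappa=e\ge1$, or $\kappa\ge2L+1$ and $d\le L$. So this multicover has a doubled block in $K$. Splitting at the first such block gives

$$F_J(y,z;e)=\max_{\substack{0\le e'<e\\|e'-\rho|\le L(L+1)}}\ \max_{x\in K}\{F_{[a,x]}(y,1;e')+F_{[x,b]}(\Delta,z;e-1-e')\}. \tag{12}$$

The ratio $\kappa/|K|$ never decreases, so $|K|\le(4L+2)|J|/e$.

We compute both finite factors in (12) explicitly with $\tilde O(|K|)$ calls to (b), using only proper dyadic subintervals of $J$. For each $y$ and $e'$, we then apply Lemma 4 with a single level to the $|K|$ functions of $z$. Its assumption holds by Lemma 2. This takes time $\tilde O(\Delta|K|)$ and gives entries in time $\tilde O(1)$. The total cost is

$$\sum_{J\text{ dyadic}}\ \sum_{e=0}^{|J|}\tilde O\!\left(\frac{\Delta|J|}{e+1}\right)=\tilde O(n).\qquad\square$$

## 3 Complexity results

### 3.1 Lagrangian decomposition

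Let $D(r,s,\lambda)$ be the maximum of $w(S)-\lambda|S|$ over the covers of $[r,s]$. By Lemma 1(a), every finite value of $H$ satisfies

$$H(r,s,k)=\min_\lambda\{D(r,s,\lambda)+k\lambda\}. \tag{13}$$

For generic $\lambda$, a *gap* is the possibly empty interval $I=[a,b]$ between two consecutive hot blocks $a-1$ and $b+1$. As $\lambda$ decreases, each block that turns hot creates at most two gaps. There are thus at most $2R$ gaps overall, and any two are nested or disjoint. Each exists for a range of multipliers, which we call its *lifetime*.

Let $\alpha(y)=\max_{y'\ge y}w(a-1,y')$ and $\beta(z)=\max_{z'\le z}w(b+1,z')$. The *value* of the gap is

$$\varphi_I(\lambda)=\max_{y,z,e}\left\{F_I(y,z;e)-\lambda(|I|+e)-(\lambda-\alpha(y))^+-(\lambda-\beta(z))^+\right\}. \tag{14}$$

For an empty gap, we take $e=0$, $z\le y$ and $F_I=0$.

**Lemma 7.** *For generic $\lambda$, the value $D(r,s,\lambda)$ is the sum of:*

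1. *$(w_j-\lambda)^+$ over the items of $[r,s]$;*
2. *$\varphi_I(\lambda)$ over the gaps between hot blocks of $[r,s]$;*
3. *an end term for each maximal cold subinterval of $[r,s]$ containing $r$ or $s$. This term is (14), without the $\alpha$-term if the subinterval contains $r$, and without the $\beta$-term if it contains $s$.*

*Proof.* Call an item heavy if $w_j>\lambda$, and light otherwise. An optimal cover contains every heavy item. What remains is to meet each range of $\Delta$ light items at least cost, where item $j$ costs $\lambda-w_j>0$. This is an independent problem for each maximal run of light items.

A run contained in one hot block is too short to need an item. Consider the run across a gap $[a,b]$. A solution selects an item at offset at least $y$ in block $a-1$, a $(y,z)$-multicover of the gap, and an item at offset at most $z$ in block $b+1$, for some $y,z$. The cheapest outer items cost $(\lambda-\alpha(y))^+$ and $(\lambda-\beta(z))^+$, since heavy items are already selected. Repeating a light item never helps. This gives (14). The runs at the two ends need no outer item on their open side. $\square$

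### 3.2 Computing the values of all gaps

**Proposition 8.** *On their lifetimes, the functions $\varphi_I$ have $\tilde O(n)$ linear segments in total. All of them can be computed in time $\tilde O(n\min\{\Delta,\gamma\})$.*

The gaps may have total length $\Theta(R^2)$, so we cannot process each from scratch. Instead, nested gaps will share instances of Lemma 5.

*Proof.* **Step 1: the bounding blocks.** Given a gap and a finite Monge $\Delta\times\Delta$ matrix $M$, let

$$\psi_M(\lambda)=\max_{y,z}\{M(y,z)-(\lambda-\alpha(y))^+-(\lambda-\beta(z))^+\}.$$

The values of $\alpha$ and $\beta$ cut the $\lambda$-axis into $O(\Delta)$ ranges. On each range, $\alpha(y)>\lambda$ holds on a fixed prefix of rows, and $\beta(z)>\lambda$ on a fixed suffix of columns. So $\psi_M$ is there the maximum of at most four lines. Their intercepts are submatrix maxima of the Monge matrices $M$, $M+\alpha$, $M+\beta$ and $M+\alpha+\beta$. By (M3), we obtain all of $\psi_M$ with $\tilde O(\Delta)$ operations and evaluations of $M$.

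To express the condition $z\le y$, we use the finite Monge matrix

$$P(y,z)=-Rw_{\max}(z-y)^+.$$

Choosing one common offset in blocks $a-1,\dots,b+1$ shows that $\varphi_I\ge-Rw_{\max}$ throughout the lifetime. Cold items and the $\alpha$- and $\beta$-terms contribute non-positive amounts. Hence a candidate which pays the penalty never exceeds $\varphi_I$.

For an empty gap, we obtain $\varphi_I=\psi_P$. For $I=[a,a]$, we obtain $\varphi_I=\max\{\psi_{M_1}-\lambda,\ \psi_{M_2}-2\lambda\}$, with

$$M_1(y,z)=w(a,y)+P(y,z),\qquad M_2(y,z)=w(a,y)+w(a,z).$$

These gaps take $\tilde O(n)$ time in total. From now on, $|I|\ge2$.

**Step 2: frames and states.** Fix a generic $\lambda$ in the lifetime of $I=[a,b]$. Call a dyadic interval $K$ *tight* if $\sigma_K(3)>\lambda$.

For a power of two $p$, let $O_1\ni a$ and $O_2\ni b$ be the dyadic intervals of length $p$, and let $C_p$ consist of the blocks strictly between them. Choose the least $p$ such that $C_p$ is empty or contains a tight dyadic interval of length $p$. Minimality and $|I|\ge2$ imply $O_1\ne O_2$. We call $(O_1,O_2)$ the *frame*, call $p$ its *scale*, and write $C=C_p$.

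If $C\ne\emptyset$, let $K\subseteq C$ be the leftmost dyadic interval of length $p$ maximising $\sigma_K(3)$. It is tight and depends only on the frame. The *parts* of the frame are $K$ and the pieces of the at most two intervals forming $C\setminus K$. There are $m=O(\log n)$ parts, each of length at least $p$.

Let $\nu'$ be the sum of $\nu_J(\lambda)$ over the parts before $K$, and $\nu''$ the sum over the other parts. Both are zero if $C=\emptyset$. The *state* of the gap is $(O_1,O_2,\nu',\nu'')$. We claim that:

- **(A)** a $\lambda$-optimal multicover of $I$ has excess at most $4L+1$ in each of $I\cap O_1$ and $I\cap O_2$;
- **(B)** every part $J$ satisfies $\nu_J(\lambda)\le8|J|/p$.

For $p'<p$, no dyadic interval of length $p'$ in $C_{p'}$ is tight. By Lemma 3(b), each has excess at most $4$ in any $\lambda$-optimal multicover of a cold interval containing it. Now $I\cap O_1$ consists of block $a$ and at most one such interval for each $p'<p$. Block $a$ has excess at most $1$, and $O_2$ is symmetric. This proves (A).

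If $p>1$, a part $J$ consists of $2|J|/p$ such intervals of length $p/2$. Applying the bound to a $\lambda$-optimal $(\Delta,1)$-multicover of $J$ proves (B). If $p=1$, (B) follows from $\nu_J\le|J|$.

**Step 3: counting states.** We show that only $O((L+1)R/p)$ states of scale $p$ occur.

Since gaps are nested or disjoint, two frames of scale $p$ never interleave as $O_1<O_1'<O_2<O_2'$. They are therefore edges of an outerplanar graph on $R/p$ vertices, and there are at most $2R/p$ of them.

Suppose that a frame with $C\ne\emptyset$ occurs at multipliers $\lambda_1<\lambda_2$. At every generic multiplier between them, the gap containing $C$ is nested between the two corresponding gaps. It thus starts in $O_1$ and ends in $O_2$. Consequently, distinct frames of scale $p$ which share a part occur in disjoint ranges of multipliers.

For a fixed frame, $(\nu',\nu'')$ changes only when $\lambda$ passes a slope $\sigma_J(e)$ of a part. If this happens between two occurrences of the frame, (B) gives $e\le8|J|/p$. We charge the change to $(J,e)$. By the previous paragraph, each pair is charged at most once per scale. The number of pairs is at most

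$$\sum_{J\text{ dyadic},\ |J|\ge p}\frac{8|J|}{p}\le\frac{8(L+1)R}{p},$$

which proves the bound.

A *phase* is a gap together with a maximal range of multipliers on which its state is constant. For a fixed gap, the scale can only decrease as $\lambda$ decreases, so the gap has at most $L+1$ frames. Every other change of state is one of the charged changes, and affects only the gap then containing $J$. Hence there are $O((L+1)R)$ phases.

We can list the phases in $\tilde O(R)$ time. Range-maximum queries on the values $\sigma_K(3)$ locate the changes of scale. Binary searches in the slopes of the parts locate the other changes.

**Step 4: preprocessing a state.** Write $O_1=[a_0,a_1]$ and $O_2=[b_0,b_1]$. We enumerate $e_1,e_2\in\{0,\dots,4L+1\}$. If $C\ne\emptyset$, we also enumerate $e',e''\ge0$ within $2m+1$ of $\nu',\nu''$, respectively. This gives $\tilde O(1)$ *choices*. For each choice, put

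$$N_C(y,z)=\max_{x\in K}\{F_{[a_1+1,x]}(y,1;e')+F_{[x,b_0-1]}(\Delta,z;e'')\}$$

and $e=e_1+e'+e''+1+e_2$. If $C=\emptyset$, put $N_C=P$ and $e=e_1+e_2$.

Let $G_1$ consist of rows $a_0,\dots,a_1$ of $\Gamma$, and $G_2$ of rows $b_0-1,\dots,b_1-1$.

- If $e_1=0$, let $X_1$ be the last row of $G_1$. Otherwise, let $X_1=\{(i,1):i\in O_1\}$ and $T_1(i,y)=F_{[i,a_1]}(\Delta,y;e_1-1)$.
- If $e_2=0$, let $X_2$ be the first row of $G_2$. Otherwise, let $X_2=\{(j-1,\Delta):j\in O_2\}$ and $T_2(z,j)=F_{[b_0,j]}(z,1;e_2-1)$.

Set $N=T_1\otimes N_C\otimes T_2$, omitting undefined factors. This matrix is finite, and it is Monge by Lemma 2 and (M1).

Since $|K|=p$, the construction used for (12) gives $\tilde O(1)$-time access to $N_C$ after $\tilde O(p\Delta)$ time. If $T_1$ or $T_2$ is present, Lemma 6(b) and (M2) compute it, and then $N$, explicitly with $O(p)$ vector products.

We now apply Lemma 5, at cost $p\Delta\gamma$. Nothing in this step depends on the particular gap, so we perform it once per state. By Step 3, the total cost is

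$$\sum_p O\!\left(\frac{(L+1)R}{p}\right)p\Delta\gamma=n\gamma.$$

**Step 5: processing a phase.** Let $I=[a,b]$ be the gap of the phase. For each choice in its state, define

$$M(y,z)=w(a,y)+\delta((a,y),(b-1,z))+w(b,z).$$

This matrix is finite, and it is Monge by (M1). We claim that throughout the phase

$$\varphi_I(\lambda)=\max_{\text{choices}}\{\psi_M(\lambda)-\lambda(|I|+e)\}. \tag{15}$$

Expand $M(y,z)$ as a maximum of sums. Only vertices $(i,1)$ with $i\ge a$ and $(j-1,\Delta)$ with $j\le b$ contribute finite terms, so no item outside $I$ is used. By (6), (7) and (10), each finite term without a penalty is the weight of a $(y,z)$-multicover of $I$ with excess $e$. Penalised terms are harmless by Step 1. Thus the right-hand side of (15) is at most $\varphi_I(\lambda)$.

Conversely, let $S$ attain (14). By monotonicity of $\alpha$ and $\beta$, we may take $y$ and $z$ to be its first and last offsets. The multicover $S$ is $\lambda$-optimal. By (A), its excesses $e_1,e_2$ in $I\cap O_1$ and $I\cap O_2$ are among those enumerated. Cut $S$ at the inner ends of $O_1$ and $O_2$ using (6).

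- If $e_1=0$, the elements of $S$ in $O_1$ after $(a,y)$ form a path to the last row of $G_1$.
- If $e_1>0$, split at the first doubled block $i$ using (7). This gives a path from $(a,y)$ to $(i,1)$, followed by a multicover counted by $T_1(i,\cdot)$.
- The elements in $O_2$ are treated symmetrically.
- If $C\ne\emptyset$, tightness and Lemma 3(b) give a doubled block in $K$. Split at the first one. By Lemma 3(b), the resulting excesses $e',e''$ are within $2m+1$ of $\nu',\nu''$.

For this choice, $M(y,z)\ge w(S)$ and $|S|=|I|+e$. This proves (15).

By Step 1, the function (15) has $\tilde O(\Delta)$ segments and takes time $\Delta\gamma$ to compute. Over all phases, we obtain $\tilde O(n)$ segments in time $n\gamma$.

For small $\Delta$, we skip the preprocessing of Step 4. We have just shown that only $\tilde O(1)$ known values of $e$ matter in a phase. For each of them, Lemma 6(b) computes the whole matrix $F_I(\cdot,\cdot;e)$ in time $\tilde O(\Delta^2)$. Running maxima from its four corners then replace (M3) in Step 1. The total time is $\tilde O(R\Delta^2)=\tilde O(n\Delta)$. $\square$

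### 3.3 Proof of Theorem 1

**Preprocessing.** We apply Lemma 6 and Proposition 8. For each block $i$, let $\Phi_i(\lambda)$ be the sum of $(w_j-\lambda)^+$ over its items, plus $\varphi_I(\lambda)$ whenever $i$ is the left bounding block of a gap $I$. These functions have $\tilde O(n)$ segments in total. By merging, we compute $\sum_{i\in J}\Phi_i$ for every dyadic $J$ in time $\tilde O(n)$.

We sort all their breakpoints together with all weights and slopes. These values cut the $\lambda$-axis into $\tilde O(n)$ open *cells*. None of this work depends on $q$ or $t$.

**Evaluating $H$.** Given $r$, $s$ and a cell, we compute $D(r,s,\cdot)$ on that cell using Lemma 7. A range-maximum tree locates the first and last hot blocks $r',s'$ of $[r,s]$, if there are any. The first two contributions in Lemma 7 then equal

$$\sum_{i=r'}^{s'-1}\Phi_i(\lambda)+\sum_{y=1}^{\Delta}(w(s',y)-\lambda)^+.$$

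This function is linear on the cell and takes time $\tilde O(\Delta)$ to obtain. If there is no hot block, both contributions vanish.

Consider an end term on an interval $I$. By Lemma 3(b), its optimal excess is within $O(\log n)$ of the sum of $\nu_J$ over the pieces of $I$, and this sum is constant on the cell. On an open side, the threshold can be taken as $y=\Delta$ or $z=1$. For each candidate excess, we thus need one row or column of $F_I$, which Lemma 6(b) supplies. The end term is the upper envelope of the resulting $\tilde O(\Delta)$ lines.

We therefore know $D(r,s,\cdot)$ on the cell, and by continuity on its closure, in time $\tilde O(\Delta)$. The function minimised in (13) is convex. Binary search over the cells finds $H(r,s,k)$ and a minimiser $\lambda^*$ in time $\tilde O(\Delta)$.

**Choosing the endpoints.** The entry $H(r,s,k)$ is finite exactly when

$$s-r+1\le k\le\Delta(s-r+1).$$

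We discard the rows without a finite entry. By Lemma 2 and (M2), the maximum in (5) then requires $\tilde O(R)$ evaluations. Thus $\mathrm{OPT}(k)$ takes time $\tilde O(R\Delta)=\tilde O(n)$.

The decision version asks whether $\mathrm{OPT}(t)\ge q$. In the optimisation version, the empty set is optimal if $q=0$, and the instance is infeasible if $q>\sum_jw_j$. Otherwise, binary search finds the least $k$ with $\mathrm{OPT}(k)\ge q$.

**Recovering the set.** Let $r,s$ attain (5) for this $k$, and let $\lambda^*$ minimise (13). An optimal cover with $k$ items also attains $D(r,s,\lambda^*)$.

We compute a smallest and a largest cover attaining $D(r,s,\lambda^*)$. Each is a longest path from block $r$ to block $s$, with item values $w_j-\lambda^*$, steps in $\{1,\dots,\Delta\}$, and ties broken by size. Sliding-window maxima find both in $O(n)$ time.

Lemma 1(a) redistributes their items into two covers, one of size $k$. The two Lagrangian values sum to $2D(r,s,\lambda^*)$, so both covers attain $D(r,s,\lambda^*)$. The cover of size $k$ therefore has weight $H(r,s,k)=\mathrm{OPT}(k)$. $\square$

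## 4 Conclusions

We proved that the 1c-mKPC with non-negative weights is solvable with $n^{1+o(1)}$ arithmetic operations for every $\Delta$. For polylogarithmic $\Delta$, which includes the values used in the statistical applications, $n(\log n)^{O(1)}$ operations suffice.

These results are asymptotic. We have not implemented the algorithm, and we expect the quadratic dynamic programme to remain preferable on small instances. Lemma 5 is the only source of a superpolylogarithmic factor in our analysis, and we do not prove a bound of $n(\log n)^{O(1)}$ for all $\Delta$.

## References

Aggarwal, A., M. Klawe, S. Moran, P. Shor and R. Wilber (1987). 'Geometric applications of a matrix-searching algorithm'. In: *Algorithmica* 2, pp. 195–208.

Aggarwal, A., B. Schieber and T. Tokuyama (1994). 'Finding a minimum-weight $k$-link path in graphs with the concave Monge property and applications'. In: *Discrete & Computational Geometry* 12, pp. 263–280.

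Axiotis, K. and C. Tzamos (2019). 'Capacitated Dynamic Programming: Faster Knapsack and Graph Algorithms'. In: *ICALP 2019*. LIPIcs 132, article 19.

Bein, W., L. Larmore and J. Park (1992). *The $d$-edge shortest-path problem for a Monge graph*. Technical report.

Charalampopoulos, P., P. Gawrychowski, S. Mozes and O. Weimann (2021). 'An Almost Optimal Edit Distance Oracle'. In: *ICALP 2021*. arXiv: 2103.03294.

Chi, S. and J. Lian (2026). *A deterministic $O(n\log n)$ algorithm for fixed-link shortest paths in concave Monge graphs*. arXiv: 2611.37194.

Cürebal, A., S. Voß and R. Jovanovic (2024). 'Fixed Set Search Matheuristic Applied to the min-Knapsack Problem with Compactness Constraints and Penalty Values'. In: *Metaheuristics International Conference*. Springer.

Kaplan, H., S. Mozes, Y. Nussbaum and M. Sharir (2017). 'Submatrix maximum queries in Monge matrices and partial Monge matrices, and their applications'. In: *ACM Transactions on Algorithms* 13 (2).

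Klein, P. (2005). 'Multiple-source shortest paths in planar graphs'. In: *SODA 2005*, pp. 146–155.

Mozes, S. and D. Prigan (2026). *Distances in Planar Graphs are Almost for Free!* arXiv: 2603.26313.

Murota, K. (2003). *Discrete Convex Analysis*. SIAM.

Santini, A. and E. Malaguti (2024). 'The min-Knapsack Problem with Compactness Constraints and Applications in Statistics'. In: *European Journal of Operational Research* 312 (1), pp. 385–397.

Villuendas, H., M. Besançon and J. Malick (2025). *Knapsack with compactness: a semidefinite approach*. arXiv: 2504.17543.

Woeginger, G. J. (1992). 'Computing Maximum Valued Regions'. In: *Acta Cybernetica* 10 (4).
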